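# The Exact Minimax Error of Differentially Private Sparse Linear Regression with Heavy-tailed Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds for sparse linear regression under differential privacy (DP) hide constant or logarithmic factors. For heavy-tailed responses and isotropic Gaussian covariates, we determine the minimax $\ell_2$ error under pure $\varepsilon$-DP up to a factor $1+o(1)$. Let $n$ be the sample size, $d$ the dimension and $s$ the sparsity, and let $p=s\log(d/s)/(n\varepsilon)\to0$. In the first part, the noise is only uncorrelated with the covariates and has $(1+\zeta)$-th moment at most one. As $s\to\infty$, the minimax error is
$$\sqrt{\tfrac{1+\zeta}{1+3\zeta}}\,\Big(\tfrac{2\zeta p}{1+3\zeta}\Big)^{\frac{\zeta}{1+\zeta}}\sqrt{2\log(1/p)} .$$
In the second part, the noise is independent with any density $f$ of finite Fisher information, and we express the error through the Huber loss of the score. The formula has a phase transition: privacy costs nothing to first order exactly when $\varepsilon\ge\kappa_f\sqrt{s\log(d/s)/n}$, for an explicit $\kappa_f$. Far below this threshold, the error is $\sqrt{\pi/2}\;p/\|f'\|_1$. The results are information-theoretic, and our estimator is not efficient.

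## 1 Introduction

Differential privacy [14] limits how much one record can change the law of a published result. Its price is a loss of accuracy, and sparse linear regression is a basic problem on which to measure that price. With Gaussian noise, the best pure DP error is roughly of order $\sqrt{s\log d/n}+s\log d/(n\varepsilon)$ [4, 9].

Responses such as incomes and expression levels are far from Gaussian. Tian et al. [24] studied two heavy-tailed models. For noise with a finite $(1+\zeta)$-th moment, they gave a Huber-loss method whose error worsens as $\zeta$ decreases. For noise that also has a well-behaved density, they proposed an $\ell_1$-loss method whose privacy cost does not involve $\zeta$. They gave no lower bounds.

Their work raises questions that bounds with unspecified constants cannot settle. Which feature of the noise sets the price of privacy? Which loss is the right one? At what $\varepsilon$ does the price vanish? Without privacy, such questions are answered by the exact minimax error, which is $\sqrt{2s\log(d/s)/n}$ for standard Gaussian noise [12, 23]. We therefore ask: *what is the exact minimax error of private sparse regression with heavy-tailed responses?*

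**Our Contributions.** We answer this question for pure DP, and for $\delta\le\varepsilon(s/d)^s$, in a moment model and in a density model. To our knowledge, no such result was known even for Gaussian noise.

1. Under a $(1+\zeta)$-th moment bound, we find the exact error for every $\zeta\in(0,1]$ and $\varepsilon\le1$ (Theorem 2). It includes an unavoidable factor $\sqrt{\log(1/p)}$.

2. For every noise density of finite Fisher information, we find the exact error with no moment condition (Theorem 3). We deduce the threshold for free privacy and the functional of $f$ that governs strong privacy (Theorem 4). We also show that privacy becomes strictly cheaper when $\delta$ is not exponentially small (Theorem 5).

3. Both upper bounds use a selection mechanism that avoids the factor two lost by the exponential mechanism (Theorem 1). Its privacy rests on a sharp bound, valid for every dataset, on the number of supports that a few changed records can make plausible.

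## 2 Related Work

Cai et al. [9] initiated the minimax study of private sparse regression. The corrected version of their paper proves a privacy cost of order at least $\min\{s\log(ed/s),\log(\varepsilon/\delta)\}/(n\varepsilon)$. Asi et al. [4] gave a near-optimal, inefficient pure DP estimator for Gaussian data. Gu and Cai [16] found the signal strength needed for exact support recovery up to constants. Like ours, their lower bound varies the number of coordinates that are hidden. Computational limits are studied in [15].

For heavy tails, private mean estimation is treated in [6, 19], and efficient sparse regression under approximate DP in [11, 18, 24]. None of these works identifies the leading constant.

Clipped likelihood ratios give private tests that are optimal up to constants [10]. The $L^1$ norm of the score governs one-dimensional estimation under strong privacy [13, 21]. The quantity $\inf(\mathrm{KL}+\varepsilon\,\mathrm{TV})$ behind our lower bounds gives the asymptotic regret of private Bernoulli bandits [5].

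We borrow several tools. Our lower bounds combine couplings with group privacy, as in [1]. Scoring an output by a Hamming distance is the inverse sensitivity method [3, 4, 17], which is related to extension from typical inputs [7]. Passing to a spread subfamily comes from work on sunflowers [2]. The statistic used in Appendix D is modelled on fingerprinting arguments [8].

## 3 Preliminaries

**Definition 1 (Differential Privacy [14]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ whenever $D'$ is obtained from $D$ by replacing one record. If $\delta=0$, it is $\varepsilon$-DP.

By iteration, datasets that differ in at most $m$ records satisfy
$$\Pr[\mathcal M(D)\in E]\le e^{\varepsilon m}\big(\Pr[\mathcal M(D')\in E]+\delta/\varepsilon\big).\tag{1}$$

**Definition 2 (Exponential Mechanism [22]).** Suppose one replacement changes each score $q(b,D)$ by at most $\Delta$. The exponential mechanism draws $b$ with probability proportional to $\exp(-\varepsilon q(b,D)/(2\Delta))$. It is $\varepsilon$-DP.

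We observe $n$ independent copies of $z=(x,y)$, where $y=x^\top\beta^*+\xi$. Put
$$L=\log(d/s),\qquad H=sL,\qquad p=H/(n\varepsilon).$$
Limits are taken as $n\to\infty$, and $d,s,\varepsilon,\delta$ may depend on $n$.

**Assumption 1.**
1. $x\sim N(0,I_d)$, $\|\beta^*\|_0\le s$, and $\|\beta^*\|_2\le R$ for a constant $R$.
2. $d\ge n$, $0<\varepsilon\le1$, $d/s\to\infty$ and $p\to0$.

**Assumption 2.** $\mathbb E\xi=0$, $\mathbb E[\xi x]=0$ and $\mathbb E|\xi|^{1+\zeta}\le v_\zeta$, for constants $\zeta\in(0,1]$ and $v_\zeta>0$.

The condition $\mathbb E[\xi x]=0$ says only that $\beta^*$ is the best linear predictor.

**Definition 3 (Sharp Error).** A sequence $r_n$ is the *sharp error* of a model if the following hold for each $\eta>0$, with suprema taken over the model.

- Some $\varepsilon$-DP estimator has $\sup\Pr(\|\hat\beta-\beta^*\|_2>(1+\eta)r_n)\to0$.
- Every $(\varepsilon,\delta)$-DP estimator with $\delta\le\varepsilon e^{-H}$ has $\sup\Pr(\|\hat\beta-\beta^*\|_2>(1-\eta)r_n)\to1$.

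Privacy is required for all datasets, whether or not they follow the model.

We write $[a]_\tau$ for $a$ clipped to $[-\tau,\tau]$, and $\|w\|_{(k)}=\max_{|A|\le k}\|w_A\|_2$. A *signed set* is a set of coordinates with a sign attached to each. Let $\mathcal V_k$ be the union, over all $k$-sets of coordinates, of a $\frac12$-net of size at most $5^k$ of the corresponding unit sphere. We often use $\binom dk\le e^{kL+s}$.

## 4 Sharp Error under a Finite $(1+\zeta)$-th Moment

Estimating $s$ known coordinates is much cheaper than finding them, so the error is decided by variable selection. There are two difficulties.

1) The exponential mechanism spends half of its budget on its normalizing constant, which would double $p$.

2) The whole support is the wrong target. A signal that is too weak for all $s$ coordinates to be released may still allow $k<s$ of them to be released. An optimal method must choose the right $k$.

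A *selection scheme* consists of a class $\mathcal P$ of laws for one record and two objects for each $P\in\mathcal P$: a set or signed set $S(P)$ of at most $s$ coordinates, and a collection $\mathrm{Typ}(P)$ of typical datasets. With $\mathrm{ham}$ denoting Hamming distance, define
$$t(S,D)=\frac1{np}\min\{\mathrm{ham}(D,D'):\ P\in\mathcal P,\ S(P)=S,\ D'\in\mathrm{Typ}(P)\}.$$
Sets $S$ for which the minimum is empty are discarded. One replacement changes $t(S,D)$ by at most $\varepsilon/H$.

Our schemes are given in Appendices C and D. In both, typicality depends on $P$ through finitely many numbers. Reading its inequalities as strict, one may restrict to countably many $P$, so $t(S,\cdot)$ is universally measurable. The routine Coarse below is the exponential mechanism of Lemma 1.

> **Algorithm 1: Pilot, Select, Refit**
>
> **Input:** dataset, sparsity $s$, budget $\varepsilon$, small slack $\eta>0$.
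> 1. Split the data into $D_1,D_2,D_3$ with $|D_1|=|D_3|=\lfloor\eta n\rfloor$.
> 2. Let $\tilde\beta=\mathrm{Coarse}(D_1,[d])$ and $S_0=\operatorname{supp}\tilde\beta$.
> 3. In $D_2$, replace each $y$ by $y-x^\top\tilde\beta$. Then replace the coordinates of $x$ in $S_0$ by fresh $N(0,1)$ variables.
> 4. Run Algorithm 2 on $D_2$ with budget $\varepsilon/(1+6\eta)$ to obtain $S$. Read $\bot$ as $\emptyset$.
> 5. **Return** $\mathrm{Coarse}(D_3,S_0\cup S)$.

> **Algorithm 2: Selection with Two Slopes**
>
> **Input:** dataset $D$, a selection scheme, budget $\varepsilon$, constants $\eta,t_2\in(0,1)$ and $0<t_1\le\eta t_2/4$.
> 1. Let $g(t)=2\eta t+(1+\eta)(t-\eta t_2/2)_+$.
> 2. Give each $S$ the weight $e^{-Hg(t(S,D))}$, and give $\bot$ the weight $w_\bot=e^{-\eta t_1H/2}$.
> 3. **Return** an outcome with probability proportional to its weight.

Nearby sets have slowly varying weights, while distant sets use the whole budget. If distant sets never contribute much to the total weight, the normalizing constant costs almost nothing.

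**Theorem 1.** *Suppose that, for every dataset $D$ and every $t\ge0$,*
$$\log\#\{S:t(S,D)\le t\}\le H\big(\eta t+t\,\mathbf 1\{t>t_2\}+\eta t_1/4\big).\tag{2}$$
*Then Algorithm 2 is $(1+6\eta)\varepsilon$-DP for large $n$. If $D\in\mathrm{Typ}(P)$ for some $P$, it returns a set with $t(S,D)\le t_1$ with probability $1-o(1)$.*

**Theorem 2.** *Under Assumptions 1 and 2, with $\alpha=\zeta/(1+\zeta)$, the sharp error is*
$$r_{\rm M}=c_{\zeta,s}\,v_\zeta^{\frac1{1+\zeta}}\,p^{\alpha}\sqrt{2\log(1/p)},\qquad c_{\zeta,s}^2=\max_{1\le k\le s}\frac{s-k+1}{s}\Big(\frac ks\Big)^{2\alpha}.\tag{3}$$
*Algorithm 1 attains it.*

**Remark.** As $s\to\infty$, the maximizing fraction $k/s$ tends to $2\zeta/(1+3\zeta)$, which gives the formula in the abstract. This is the fraction of the support that can be released at the hardest instance. For finite variance the error is $\sqrt{v_1p\log(1/p)/2}$.

The privacy term in [24] grows as $s^{(1+2\zeta)/(2+2\zeta)}$, which exceeds the dependence in (3) by $s^{1/(2+2\zeta)}$. Their method, however, is efficient and allows sub-Gaussian covariates. Our upper bound also holds under the stronger condition $\mathbb E[\xi\mid x]=0$, but our lower bound uses the full class of Assumption 2.

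## 5 Sharp Error for a Given Noise Density

Tian et al. [24] asked whether a density assumption removes the dependence on $\zeta$. We now identify exactly what takes its place.

**Assumption 3.** The noise $\xi$ is independent of $x$. It has a fixed, known, absolutely continuous density $f$ with $I=\int f'^2/f<\infty$.

**Remark.** No moment, symmetry or unimodality is required. All Student laws qualify, including the Cauchy law.

Let $Z\sim N(0,1)$ be independent of $\xi$, and put $W=-Zf'(\xi)/f(\xi)$. The Huber loss is $\ell_\tau(a)=\max_{|\psi|\le\tau}(\psi a-\psi^2/2)$.

**Theorem 3.** *Under Assumptions 1 and 3, the sharp error is*
$$r_{\rm D}=\max_{1\le k\le s}\sqrt{\frac{s-k+1}{k}}\;\rho_k,\qquad\text{where }\rho_k>0\text{ solves }\quad n\,\mathbb E\,\ell_{\varepsilon/2}(\rho_kW)=kL.\tag{4}$$
*Algorithm 1 attains it.*

Here $\rho_k/\sqrt k$ is the coefficient size at which $k$ coordinates can be released. Just below that size, $s-k+1$ coordinates are missed. Define
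$$r_\infty=\sqrt{\frac{2H}{nI}},\qquad \kappa_f=\sup_{\tau>0}\;2\tau\sqrt{\frac1{\mathbb E\,\ell_\tau(W)}-\frac2I}.$$

**Theorem 4.** *In Theorem 3, let $s\to\infty$ and $\varepsilon/\sqrt{H/n}\to\kappa\in[0,\infty]$.*

- ***Free phase.*** *If $\kappa\ge\kappa_f$, then $r_{\rm D}\sim r_\infty$.*
- ***Costly phase.*** *If $0<\kappa<\kappa_f$, then $r_{\rm D}/r_\infty$ tends to a limit greater than one. If $\kappa=0$, then $r_{\rm D}\sim\sqrt{\pi/2}\;p/\|f'\|_1$.*

*We have $\kappa_f>0$, and $\kappa_f<\infty$ whenever $\mathbb EW^4<\infty$. If $f$ is Gaussian or $f'/f$ is bounded, $r_\infty$ is also the sharp error without privacy.*

**Remark.** These results place the two losses of [24] in one family. The optimal statistic for a direction is $[\rho W]_{\varepsilon/2}$. It applies Huber's clipping to the *product* of the projected covariate and the noise score. For strictly unimodal $f$ and strong privacy, it reduces to the sign of the projection times the sign of the residual about the mode. The latter is the derivative of the $\ell_1$ loss.

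The bound stated for the $\ell_1$ method in [24] has no sampling term. It must be read with one, since no estimator beats $r_\infty$ for Gaussian noise.

Some restriction on $\delta$ is necessary in Definition 3.

**Theorem 5.** *Let Assumption 1 hold, $s\to\infty$ and $\delta\ge\varepsilon e^{-o(H)}$, for instance $\delta=n^{-O(1)}$. For each $\eta>0$, there are $(\varepsilon,\delta)$-DP estimators whose error is, with probability $1-o(1)$, at most $\eta r_{\rm M}$ under Assumption 2 and at most $r_\infty+\eta r_{\rm D}$ under Assumption 3.*

## 6 Examples

The simulations in [24] use isotropic Gaussian covariates and Student noise with $1.75$ or $3$ degrees of freedom. We evaluate Theorem 4 for these laws. For $t_\nu$ noise, $I=(\nu+1)/(\nu+3)$ and $\|f'\|_1=2f(0)$.

| Noise | Free phase: $r_{\rm D}/\sqrt{H/n}$ | Strong privacy: $r_{\rm D}/p$ |
|---|---|---|
| $N(0,1)$ | $\sqrt2$ | $\pi/2$ |
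| $t_3$ | $1.73$ | $1.70$ |
| $t_{1.75}$ | $1.86$ | $1.80$ |
| Cauchy | $2$ | $1.97$ |

Under strong privacy, independent unimodal noise matters only through the height of its mode. Cauchy noise costs about 25% more than Gaussian noise. The slower rate of Theorem 2 arises because the large responses there can depend on the covariates.

## 7 Conclusion

We determined the exact first-order error of pure DP sparse regression in two heavy-tailed models, and located the threshold at which privacy becomes free. Our estimator is inefficient, and it uses the isotropic design and the model parameters. The exact error remains open for correlated designs, for conditionally centred noise, and for intermediate $\delta$.

## References

1. J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
2. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Ann. Math., 2021.
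3. H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
4. H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.
5. A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. 2025.
6. R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
7. C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. 2018.
8. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
9. T. T. Cai, Y. Wang, L. Zhang. The cost of privacy. Ann. Statist., 2021. Corrected version: arXiv:1902.04495.
10. C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
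11. J. Chang, L. Yang, M. Zha, W.-X. Zhou. Adapting to noise tails in private linear regression. arXiv:2603.07505.
12. D. Donoho, I. Johnstone, J. Hoch, A. Stern. Maximum entropy and the nearly black object. JRSS B, 1992.
13. J. Duchi, F. Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. arXiv:1806.05756.
14. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
15. K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.
16. J. Gu, T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.
17. S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
18. L. Hu, S. Ni, H. Xiao, D. Wang. High dimensional differentially private stochastic optimization with heavy-tailed data. PODS, 2022.
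19. G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. COLT, 2020.
20. E. Lehmann, J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.
21. A. McMillan, A. Smith, J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819.
22. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
23. W. Su, E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. Ann. Statist., 2016.
24. X. Tian, M. Ding, T. Tao, Z. Xiang, D. Wang. Differentially private sparse linear regression with heavy-tailed responses. arXiv:2506.06861.

## A Proof of Theorem 1

Throughout the appendices, $n$ is large. Constants $c,C$ may depend on the model and on $\eta$, but those in $O(\eta)$ do not depend on $\eta$. All $o(\cdot)$ terms are uniform over laws and datasets.

The function $g$ is $(1+3\eta)$-Lipschitz. Since $(1+\eta)(1-\eta/2)\ge1$, it satisfies $g(t)\ge2\eta t+t\mathbf 1\{t>t_2\}$.

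Let $F(D)$ be the total weight of the sets with $t(S,D)>t_1$. Group them into shells $t_1+(j-1)/H<t(S,D)\le t_1+j/H$. By (2),
$$F(D)\le\sum_{j\ge1}e^{4-\eta j-3\eta t_1H/4}=o(w_\bot).$$

Let $Z(D)\ge w_\bot$ be the total weight, and let $D'$ be a neighbour of $D$. If $t(S,D)\le t_1$, then $t(S,D')\le\eta t_2/2$, so the weight of $S$ changes by a factor of at most $e^{2\eta\varepsilon}$. Hence
$$Z(D')\le e^{2\eta\varepsilon}Z(D)+(e^{4\varepsilon}-1)F(D)\le e^{3\eta\varepsilon}Z(D).$$
Each weight changes by a factor of at most $e^{(1+3\eta)\varepsilon}$, which proves privacy.

If $D\in\mathrm{Typ}(P)$, then $S(P)$ has weight one. The failure probability is therefore at most $F(D)+w_\bot=o(1)$. ∎

## B Lemmas for Theorems 2 and 3

In the moment model, we rescale so that $v_\zeta=1$ and put $u=\sqrt{2\log(1/p)}$ and $r_0=up^\alpha$. In the density model, we put $r_0=\sqrt{H/n}+p$. In both, $r_0\to0$.

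For a standard Gaussian vector $U$ of bounded dimension and fixed $a,\eta>0$,
$$\mathbb E\big[e^{a\|U\|}\mathbf 1\{\|U\|>(1+\eta)u\}\big]=o(p).\tag{5}$$
If $\mathbb E|y|^{1+\zeta}\le C$, Hölder's inequality then gives $\mathbb E[|y|\,\|U\|\mathbf 1\{\|U\|>(1+\eta)u\}]=o(r_0)$.

**Lemma 1 (Coarse estimation).** *In either model, there is an $\varepsilon$-DP routine $\mathrm{Coarse}(\cdot,\Omega)$ on $n'=\lfloor\eta n\rfloor$ records that returns an $s$-sparse vector $b$. With probability $1-o(1)$, the error $\|b-\beta^*_\Omega\|_2$ is at most $Kr_0$ if $\Omega=[d]$, for a constant $K$, and is $o(r_0)$ if $|\Omega|\le2s$.*

*Proof.* Let $H'=H$ in the first case and $H'=s\sqrt L$ in the second. Define $p',u',r'$ as $p,u,r_0$ with $H'$ in place of $H$. In the second case, $r'=o(r_0)$.

For each support of size at most $s$ in $\Omega$, take a maximal $r'$-separated subset of the ball of radius $R$. These are the candidates. At most $e^{CH'}(2j+1)^s$ of them lie within $jr'$ of $\beta^*_\Omega$. Let $\mathcal V$ be $\mathcal V_{2s}$ in the first case and a $\frac12$-net of the sphere of $\mathbb R^\Omega$ in the second, so that $|\mathcal V|\le e^{CH'}$. Run the exponential mechanism with score
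$$q(b)=\max_{v\in\mathcal V}\frac1{n'}\sum_ih(x_i^\top v,\;y_i-x_i^\top b).$$
In the moment model, $h(a,e)=[a]_{2u'}[e]_{\tau'}$ with $\tau'=p'^{-1/(1+\zeta)}$. In the density model, $h(a,e)=\tanh a\tanh e$. In both, each summand is bounded by $2r'/p'$ and has variance at most $Cr'^2n/H'$.

Put $\Delta=\beta^*_\Omega-b$. We claim that $|\mathbb Eh|\le C(\|\Delta\|+r')$ for all $v$, and that $\mathbb Eh\ge c\|\Delta\|-Cr'$ when $\langle v,\Delta\rangle\ge\|\Delta\|/2$.

In the moment model, (5) gives $|\mathbb Eh-\langle v,\Delta\rangle|\le Cu'\tau'^{-\zeta}+o(r')\le Cr'$.

In the density model, let $U=x^\top\Delta/\|\Delta\|$ and $\phi(t)=\mathbb E\tanh(\xi+x^\top\beta^*_{\Omega^c}+t)$. Then
$$\mathbb Eh=\mathbb E\big[\,\mathbb E[\tanh(x^\top v)\mid U]\;\big(\phi(\|\Delta\|U)-\phi(0)\big)\big].$$
Here $0\le\phi'\le1$, and $\phi'\ge c$ on $[-4R,4R]$. For aligned $v$, the integrand is nonnegative, and it is at least $c\|\Delta\|$ when $U\in[1,2]$. This proves the claim.

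By Bernstein's inequality, each average deviates from its mean by $ar'$, for $a\ge1$, with probability at most $2e^{-caH'}$. Take a union bound over $\mathcal V$ and over shells of width $r'$. For large $K$, with probability $1-o(1)$, the nearest candidate has $q\le Cr'$, and every candidate with $\|\Delta\|\ge Kr'$ has $q\ge c\|\Delta\|/2$. The mechanism then selects one of the latter with probability at most $\sum_{j\ge K}(2j+3)^se^{(C-cj)H'}=o(1)$. ∎

**Reduction to selection.** Algorithm 1 uses each record in one stage only, so it is $\varepsilon$-DP when each stage is. Suppose the pilot succeeds. The coefficient vector after Step 3 is then $\beta=\beta^*_{S_0^c}$, with $\|\beta\|_2\le Kr_0$. The final error is at most $\|\beta_{S^c}\|_2+o(r_0)$ with probability $1-o(1)$.

From now on, in the upper bounds, $n$ and $\varepsilon$ denote the sample size and budget of Step 4. This changes $r_{\rm M}$ and $r_{\rm D}$ by a factor $1+O(\eta)$. By Theorem 1, it suffices to give a scheme that contains the law of the transformed records and has three properties.

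- *Typicality:* $P^n(\mathrm{Typ}(P))\to1$.
- *Counting:* condition (2) holds.
- *Accuracy:* if $D\in\mathrm{Typ}(P)$ and $t(S,D)\le t_1$, then $\|\beta_{S^c}\|_2$ is at most the claimed error plus $O(\eta)r_0$.

Put $M_0=\lceil L^2\rceil$. Call a family *spread* if each coordinate occurs in at most a fraction $1/(4M_0^4)$ of its members. We write $\mathbb E_T$ for the uniform average over a family.

**Lemma 2 (Spread subfamilies).** *Let $\mathcal F$ be a nonempty family of sets or signed sets of size at most $s$.*

*(a) There are $k'\le k\le s$, a kernel $S_\circ$ of size $k-k'$, and a spread family $\Gamma$ of $k'$-sets disjoint from $S_\circ$, such that $S_\circ\cup T\in\mathcal F$ for all $T\in\Gamma$ and $\log|\mathcal F|\le\log|\Gamma|+o(H)$.*

*(b) Let $\Gamma$ be spread, and let $v_T$ be unit vectors supported on its members. Then $\|\mathbb E_Tv_T\|=o(1)$. For $M\le M_0$ independent uniform members, the matrix $V$ with columns $v_{T_1},\dots,v_{T_M}$ has $\|V\|_{\rm op}^2\le2$ with probability at least $1/2$.*

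*Proof.* (a) Keep the members of the most common size $k$. While some element outside the kernel lies in more than a fraction $1/(8M_0^4)$ of the remaining members, add it to the kernel and keep only those members. Elements are signed coordinates if the sets are signed. In total we lose a factor of at most $(s+1)(8M_0^4)^s=e^{o(H)}$.

(b) For independent $T,T'$,
$$\mathbb E|\langle v_T,v_{T'}\rangle|\le\Big(\mathbb E\sum_jv_{T,j}^2\mathbf 1\{j\in T'\}\Big)^{1/2}\le\frac1{2M_0^2}.$$
This bounds $\|\mathbb E_Tv_T\|^2$. By Markov's inequality, the absolute off-diagonal entries of $V^\top V$ sum to at most one with probability at least $1/2$. ∎

**Lemma 3 (Lower bound).** *Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Draw $j_l$ uniformly from block $l$, independently, and let $P$ be a law with $\beta^*=b\sum_le_{j_l}$. Fix $c_0\in(0,1)$ and let $c_0s\le k\le s$.*

*Suppose that for each $k$-set $A\subseteq[s]$ there are a law $P_0$ not depending on $(j_l)_{l\in A}$ and a law $Q=(1+q)P_0$ such that*
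$$n\varepsilon\,\mathrm{TV}(P,Q)+\tfrac n2\,\mathbb E_{P_0}q^2\le(1-c_0)kL,\qquad\mathbb E_{P_0}|q|^3=o(H/n).\tag{6}$$
*Then, for each $\eta>0$, every $(\varepsilon,\delta)$-DP estimator with $\delta\le\varepsilon e^{-H}$ has error above $(1-\eta)b\sqrt{s-k+1}$ with probability $1-o(1)$. If $Q=P$, privacy is not needed.*

*Proof.* Let $\hat S=\{j:|\hat\beta_j|\ge\eta b\}$. If the error is at most the stated value, then $|\hat S|\le s+s/\eta^2$ and $\hat S$ contains at least $k$ of the $j_l$. Let $E_A$ be the event that $\hat S$ obeys this size bound and contains $j_l$ for all $l\in A$. It suffices to show $\Pr(E_A)\le e^{-cH}$, since there are at most $2^s$ sets $A$.

For data from $P_0^n$, the set $\hat S$ is independent of $(j_l)_{l\in A}$. By the AM–GM inequality, $E_A$ then has probability at most $\big((s+s/\eta^2)/(k\lfloor d/s\rfloor)\big)^k\le e^{-kL+Cs}$.

Put $\theta=c_0/8$ and
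$$m=(1+2\theta)\,n\,\mathrm{TV}(P,Q)+2\theta kL/\varepsilon,\qquad J=(1+2\theta)\tfrac n2\mathbb E_{P_0}q^2+2\theta kL .$$
Then $\varepsilon m+J\le(1-c_0/4)kL$. Couple $P^n$ and $Q^n$ maximally, record by record. By Chernoff's bound, they differ in more than $m$ records with probability at most $e^{-2\theta^2kL}$.

Taylor's formula gives $\mathbb E_{P_0}(1+q)^{1+\theta}\le1+\frac{\theta(1+\theta)}2\mathbb E_{P_0}q^2+o(H/n)$. By Markov's inequality, $dQ^n/dP_0^n>e^J$ has $Q^n$-probability at most $e^{-\theta^2kL}$.

Apply (1) to the coupling, change measure from $Q^n$ to $P_0^n$, and average over the prior:
$$\Pr(E_A)\le2e^{-\theta^2kL}+e^{(1-c_0/4)kL}\big(e^{-kL+Cs}+e^{-H}\big)\le e^{-cH}.$$
If $Q=P$, the coupling step is unnecessary. ∎

## C Proof of Theorem 2

Taking $k=\lceil s/2\rceil$ shows that $c_{\zeta,s}\ge1/2$. Thus $r_{\rm M}\asymp r_0$, and the maximizing $k$ in (3) has $k/s$ bounded below.

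**Lower bound.** For this $k$, put $q_0=(1-\eta)pk/s$. With the prior of Lemma 3, let $v=s^{-1/2}\sum_le_{j_l}$ and $U=x^\top v$. Choose $u_0$ with $\Pr(|U|>u_0)=q_0$, and set
$$y=(1-\eta)\,q_0^{-1/(1+\zeta)}\operatorname{sign}(U)\,\mathbf 1\{|U|>u_0\}.$$
Then $\mathbb E[yx]=\rho v$ with $\rho\sim(1-\eta)q_0^\alpha u\to0$. The noise $\xi=y-\rho U$ therefore satisfies Assumption 2.

Let $Q=P_0$ be the law of $(x,0)$. Then $n\varepsilon\,\mathrm{TV}(P,Q)=(1-\eta)kL$. Lemma 3 with $b=\rho/\sqrt s$ gives the lower bound $(1-O(\eta))r_{\rm M}$.

**The scheme.** Divide the responses by $1+\eta$. The transformed law then lies in the class $\mathcal P$ of laws for which $x\sim N(0,I_d)$, $\mathbb E|y|^{1+\zeta}\le1$, and $\beta=\mathbb E[yx]$ is $s$-sparse with $\|\beta\|_2\le Kr_0$. Set
$$\Lambda=\eta^{-1/\zeta},\quad t_2=\frac\eta2,\quad t_1=\min\Big\{\frac{\eta t_2}4,\frac\eta\Lambda\Big\},\quad\gamma=\frac{\eta t_1}{20},\quad\lambda=\frac{\eta^2\gamma}{1600}.$$
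Let $M$ be a constant that is large in terms of these and $K$.

For $a\in\{\lambda,\Lambda\}$, let $\tau_a=ap^{-1/(1+\zeta)}$ and $\mu_a=\mathbb E[y\mathbf 1\{|y|\le\tau_a\}x]$, with empirical version $\hat\mu_a$. Note that $\tau_aup=ar_0$. Splitting according to whether $|x^\top v|\le2u$ and using (5) gives
$$\|\beta-\mu_a\|_2\le2u\tau_a^{-\zeta}+o(r_0)\le3a^{-\zeta}r_0.\tag{7}$$

Call a record an *outlier* if $|y|>\tau_\lambda$. An outlier *hits* a unit vector $v$ if $|x^\top v|>\lambda^2u$. Let $e(v)$ be the probability of a hit. Call $v$ *strong* if $|\langle v,\mu_\lambda\rangle|\ge\sqrt\lambda\,r_0$.

The *level* of $v$ is $s$ if $v$ is strong, and $\min\{s,\lfloor se(v)/p\rfloor\}$ otherwise. The level of a set is the largest level of a unit vector supported on it. We fix a maximizer and call it the *witness* of the set.

Fix an $s$-set $B\supseteq\operatorname{supp}\beta$ and let $s_0=\lceil\gamma s\rceil$. Repeatedly remove from $B$ an $s_0$-subset of smallest level, until fewer than $s_0$ coordinates are left. This gives at most $1/\gamma$ blocks $B_l$, with levels $k_l$. For $j\in B_l$, put $k(j)=k_l\mathbf 1\{k_l\ge\eta s\}$. For leftover $j$, put $k(j)=s$.

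For a uniform bijection $\pi:B\to[s]$, the set $\{j:\pi(j)\le k(j)\}$ contains $j$ with probability $k(j)/s$. Let $S(P)$ be a realization satisfying $\|\beta_{S(P)^c}\|_2^2\le\sum_j(1-k(j)/s)\beta_j^2$. It has the following property:
$$\text{each }T\subseteq S(P)\text{ with }|T|>2\gamma s\text{ contains an }s_0\text{-set of level at least }\max\{\eta s,\,|T|-2\gamma s\}.\tag{8}$$
Indeed, the $2s_0-1$ members of $T$ with largest $\pi(j)$ have $k(j)$ at least this large. Some $s_0$ of them are not leftover. That $s_0$-set was available when the first block meeting it was removed, so its level is at least that block's level.

**The mass outside $S(P)$.** For blocks with $k_l<s$ and $\beta_{B_l}\ne0$, let $v_l=\beta_{B_l}/\|\beta_{B_l}\|_2$ and $U_l=x^\top v_l$. Then $U=(U_l)$ is a standard Gaussian vector of bounded dimension. Each $v_l$ is not strong and has $e(v_l)\le p(k_l+1)/s$.

Split $\|\beta_{B_l}\|_2=\mathbb E[yU_l]$ into three parts. Non-outliers contribute at most $\sqrt\lambda r_0$. Outliers that miss $v_l$ contribute at most $\lambda^2u\tau_\lambda^{-\zeta}\le\lambda r_0$. For hits, we use (5) and Hölder's inequality. This gives
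$$\|\beta_{B_l}\|_2\le3\sqrt\lambda\,r_0+\Big(\frac{p(k_l+1)}s\Big)^\alpha N_l,\qquad N_l=\big\|yU_l\mathbf 1\{\|U\|\le(1+\eta)u\}\big\|_{L^{1+\zeta}}.$$
The measure $|y|^{1+\zeta}dP$ has mass at most one and $1+\zeta\le2$. Therefore
$$\sum_lN_l^2\le\mathbb E\big[|y|^{1+\zeta}\|U\|^2\mathbf 1\{\|U\|\le(1+\eta)u\}\big]\le(1+\eta)^2u^2.$$
On $B_l$ we have $1-k(j)/s\le1-k_l/s+\eta$, and blocks of level $s$ lose nothing. By Minkowski's inequality,
$$\|\beta_{S(P)^c}\|_2\le(1+\eta)(c_{\zeta,s}^2+\eta)^{1/2}r_0+3\sqrt{\lambda/\gamma}\,r_0\le r_{\rm M}+O(\eta)r_0.\tag{9}$$

**Typicality.** Define $\mathrm{Typ}(P)$ by three conditions.

- **(M1)** $\|\hat\mu_a-\mu_a\|_{(2s)}\le\lambda r_0$ for $a\in\{\lambda,\Lambda\}$.
- **(M2)** There are at most $2\lambda^{-2}np$ outliers. The witness $v$ of each $s_0$-subset of $B$ has at least $n(e(v)-\gamma p)$ hits.
- **(M3)** For every $A\subseteq[n]$ and every $d\times M$ matrix $V$ with at most $2Ms$ nonzero rows, $\sum_{i\in A}\|V^\top x_i\|^2\le(16u^2|A|+unp)\|V\|_{\rm op}^2$.

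Outliers have probability at most $\lambda^{-2}p$, and $np\ge H$. So (M2) fails with probability at most $2^{s+1}e^{-cH}$, by Chernoff's bound.

For (M3), if $\|V\|_{\rm op}\le1$, then $\mathbb E\exp\big((\|V^\top x\|^2-4u^2)_+/4\big)\le1+2^{M/2}p^2$. For each row support, take a $\frac12$-net of the operator norm ball. Together these nets have at most $e^{3MH}$ points. With probability $1-o(1)$, every net point has $\sum_i(\|V^\top x_i\|^2-4u^2)_+\le Cnp$. Passing from the nets to the balls multiplies the sum over $A$ by at most four. Since $u\to\infty$, (M3) follows.

For (M1), put $w=y\mathbf 1\{|y|\le\tau_a\}/\tau_a$, so that $|w|\le1$ and $\mathbb Ew^2\le Cp$. We must show that $Y=\frac1n\sum_iw_ix_i-\mathbb E[wx]$ has $\|Y\|_{(2s)}=o_P(up)$.

Let $\Pi$ project onto the top $J$ eigenvectors of $\Sigma=\mathbb E[w^2xx^\top]$, with $J$ fixed. By (5), $\operatorname{tr}(\Pi\Sigma)\le5Cpu^2$. Hence $\mathbb E\|\Pi Y\|^2\le5Cpu^2/n=o(u^2p^2)$, and the remaining eigenvalues are at most $5Cpu^2/J$.

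For $v\in\mathcal V_{2s}$, let $U=x^\top(I-\Pi)v$. Let $\theta=N/u$ with $N$ fixed. Splitting at $|U|=2u$ and using (5),
$$\log\mathbb Ee^{\theta(wU-\mathbb E[wU])}\le\theta^2\,\mathbb E\big[w^2U^2e^{\theta|U|}\big]\le\theta^2\big(5Ce^{2N}pu^2/J+p\big)\le p,$$
once $J$ is large in terms of $N$. So $\langle(I-\Pi)v,Y\rangle>5up/N$ has probability at most $e^{-4np}$, while $|\mathcal V_{2s}|\le e^{3H}$. Thus $\|Y\|_{(2s)}\le11up/N$ with probability $1-o(1)$. As $N$ is arbitrary, (M1) holds with probability $1-o(1)$.

We record a consequence. Let $D\in\mathrm{Typ}(P)$ and $D'\in\mathrm{Typ}(P')$ differ in at most $tnp$ records, for a constant $t>0$. By (M3) and Cauchy–Schwarz, these records contribute at most $4.5\,at\,r_0$ to each $\hat\mu_a$ in the norm $\|\cdot\|_{(2s)}$. With (M1),
$$\|\mu_a(P)-\mu_a(P')\|_{(2s)}\le(2\lambda+9at)\,r_0.\tag{10}$$

**Accuracy.** If $D\in\mathrm{Typ}(P)$ and $t(S,D)\le t_1$, then $S=S(P')$ for a law $P'$ to which (10) applies with $t=t_1$. By (7) and (10) with $a=\Lambda$, we have $\|\beta(P)-\beta(P')\|_2=O(\eta)r_0$. Now apply (9) to $P'$.

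**Counting.** Fix any $D$ and $t$, and apply Lemma 2 to $\mathcal F=\{S:t(S,D)\le t\}$. Then $\log|\mathcal F|\le k'L+o(H)$. We claim that
$$k'>2\gamma s\quad\Longrightarrow\quad t\ge\ell-2\gamma,\qquad\text{where }\ell=\max\{\eta,\;k'/s-2\gamma\}.$$
The claim gives $k'/s\le t\mathbf 1\{t>t_2\}+4\gamma$, which implies (2).

Suppose instead that $k'>2\gamma s$ and $t<\ell-2\gamma$. In particular, $t<1$. For each $T\in\Gamma$, there is a law with selected set $S_\circ\cup T$ and a dataset typical for it within $tnp$ replacements of $D$. By (8), this law has a witness of level at least $\ell s$ supported in $T$.

Lemma 2(b) gives $M$ such triples $(P_l,D_l,v_l)$ whose witnesses form a matrix $V$ with $\|V\|_{\rm op}^2\le2$.

*Case 1: at least $M/2$ of the $v_l$ are strong for their own law.* By (10) with $t=2$, each of them has $|\langle v_l,\mu_\lambda(P_1)\rangle|\ge(\sqrt\lambda-20\lambda)r_0\ge\sqrt\lambda\,r_0/2$. By (7),
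$$M\lambda r_0^2/8\le\|V^\top\mu_\lambda(P_1)\|^2\le2(K+3/\lambda)^2r_0^2.$$
This is false for large $M$.

*Case 2: at least $M/2$ of them are not strong.* For these $l$, let $A_l$ be the set of positions at which $D$ and $D_l$ agree and the record hits $v_l$. By (M2), $|A_l|\ge(\ell-\gamma-t)np\ge\gamma np$.

Let $n_i$ count the sets $A_l$ that contain $i$. All these sets lie among the outliers of $D$, of which there are at most $3\lambda^{-2}np$. By Cauchy–Schwarz,
$$\sum_l\sum_{i\in A_l}n_i=\sum_in_i^2\ge\frac{(M\gamma np/2)^2}{3\lambda^{-2}np}.$$
So some $l$ has $\sum_{i\in A_l}n_i\ge M\gamma^2\lambda^2np/12$. The records in $A_l$ belong to $D_l$ and satisfy $\|V^\top x_i\|^2\ge n_i\lambda^4u^2$. Conditions (M2) and (M3) for $D_l$ give
$$M\gamma^2\lambda^6u^2np/12\le2\,(32\lambda^{-2}u^2+u)\,np.$$
This is also false for large $M$, which proves the claim and the theorem. ∎

## D Proof of Theorem 3

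Put $F(\tau)=\mathbb E\,\ell_\tau(W)$ and $\Psi(\rho)=\mathbb E\,\ell_{\varepsilon/2}(\rho W)=\rho^2F(\varepsilon/(2\rho))$. The function $F$ is nondecreasing and tends to $I/2$ at infinity. The ratio $F(\tau)/\tau$ is nonincreasing and tends to $\mathbb E|W|$ at zero.

It follows that $\Psi(\rho)\asymp\rho\min(\rho,\varepsilon)$, that $\rho_k/\sqrt k$ is nondecreasing in $k$, and that $r_{\rm D}\asymp\rho_s\asymp r_0$. Also $\Psi$ is convex. Changing $n$ or $\varepsilon$ by a factor $1+O(\eta)$ therefore changes each $\rho_k$ by such a factor.

**Lower bound.** Let $k$ be the larger of $\lceil\eta s\rceil$ and the maximizer in (4). Then $\sqrt{(s-k+1)/k}\,\rho_k\ge(1-\eta)r_{\rm D}$. Use the prior of Lemma 3 with $\rho=(1-\eta)\rho_k$ and $b=\rho/\sqrt k$, so that $n\Psi(\rho)\le(1-\eta)kL$.

Given $A$, let $P_0$ be the law in which the coefficients at $j_l$, $l\in A$, are set to zero. Let $U=k^{-1/2}\sum_{l\in A}x_{j_l}$, and let $e$ be the residual under $P_0$. Given $x$, this residual has density $f_\rho=f(e-\rho U)$ under $P$ and $f_0=f(e)$ under $P_0$.

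It suffices to find $q(U,e)$ with $\mathbb E_{P_0}q=0$, $\|q\|_\infty\to0$ and
$$\varepsilon\,\mathrm{TV}(P,Q)+\tfrac12\mathbb E_{P_0}q^2\le(1+o(1))\Psi(\rho).$$
By passing to subsequences, we need only consider two cases. Integrals below are over $e$ and the law of $U$.

*Case $\varepsilon=O(\rho)$.* Take $q=[\rho W]_{\varepsilon/2}$ with $W=-Uf'(e)/f(e)$. It is odd in $U$, so it has mean zero. Since $f'\in L^1$, we have $\int|f_\rho-(1+\rho W)f_0|=o(\rho)$. The left side is therefore at most
$$\tfrac\varepsilon2\,\mathbb E(|\rho W|-\varepsilon/2)_++\tfrac12\mathbb E[\rho W]_{\varepsilon/2}^2+o(\varepsilon\rho)=(1+o(1))\Psi(\rho).$$

*Case $\varepsilon/\rho\to\infty$.* Now $\Psi(\rho)\sim I\rho^2/2$. A location family with an absolutely continuous density and finite Fisher information is differentiable in quadratic mean [20, §12.2]. Integrating over $U$,
$$\Delta:=\sqrt{f_\rho}-\sqrt{f_0}=\tfrac\rho2W\sqrt{f_0}+o_{L^2}(\rho).$$
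Let $E=\{|\Delta|\le a\sqrt{f_0}\}$ with $\rho\ll a\le1$. Then $P_0(E^c)\to0$, so $\int_{E^c}\Delta^2=o(\rho^2)$. On $E^c$ we have $|f_\rho-f_0|\le3\Delta^2/a$.

Choose $a$ with $a/\varepsilon\to0$ so slowly that $\int_{E^c}|f_\rho-f_0|=o(\rho^2/\varepsilon)$. Let $q$ be $(f_\rho/f_0-1)\mathbf 1_E$ minus its $P_0$-mean. Then $\|q\|_\infty\le6a$, $\mathrm{TV}(P,Q)=o(\rho^2/\varepsilon)$, and $\mathbb E_{P_0}q^2\le(2+a)^2\int\Delta^2\sim I\rho^2$. Lemma 3 completes the lower bound.

**Test functions.** Consider smooth, compactly supported $h:\mathbb R^2\to[-1,1]$ that are odd in the first argument. Put
$$a_h=\mathbb E[h(Z,\xi)W]=\mathbb E[Z\,\partial_2h(Z,\xi)],\qquad\sigma_h^2=\mathbb Eh(Z,\xi)^2.$$
There is a finite family $\mathcal H$ of such functions, with all $a_h>0$, for which
$$\max_{h\in\mathcal H,\;0\le\theta\le\tau}\big(\theta a_h-\theta^2\sigma_h^2/2\big)\ge F(\tau)/(1+\eta)\qquad\text{for all }\tau>0.$$
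For a single $\tau$, approximate $[W/\tau]_1$ in $L^2$. Both sides are nondecreasing in $\tau$, and nonincreasing after division by $\tau$. Given the limits of $F$, a finite grid of values of $\tau$ therefore suffices.

Apply this with $\tau=\varepsilon/(2\rho_k)$ and rescale $\theta$ by $\rho_k$. We obtain $h_k\in\mathcal H$, with constants $a_k,\sigma_k$, and $0<\theta_k\le\varepsilon/2$ such that
$$\frac{kL}{n\theta_k}+\frac{\theta_k\sigma_k^2}2\le a_kb_k\sqrt k,\qquad b_k:=(1+\eta)\rho_k/\sqrt k .$$
Now use $\sigma\sqrt{2X/n}\le X/(n\theta)+\theta\sigma^2/2$ with $\theta=\theta_k\sqrt{k'/k}$. For $1\le k'\le k$ and $0\le J\le k'L$, this gives
$$\sigma_k\sqrt{2(k'L-J)/n}\le a_kb_k\sqrt{k'}-\frac{2J}{n\varepsilon}.\tag{11}$$
In particular, $\sigma_k\sqrt{2L/n}\le a_kb_k$. Set $b_{s+1}=b_s$ and $h_{s+1}=h_s$.

**The scheme.** After a successful pilot, $y=\xi+G$. Here $(x,G)$ is centred Gaussian and independent of $\xi$, with $x\sim N(0,I_d)$, $\operatorname{Var}G\le K^2r_0^2$, and $\beta=\mathbb E[Gx]$ being $s$-sparse. Let $\mathcal P$ consist of these laws.

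Put $\omega=\eta r_0/\sqrt s$. Let $k\le s$ be the largest integer such that at least $k$ coordinates have $|\beta_j|\ge b_k+\omega$, with $k=0$ if there is none. Let $S(P)$ be the $k$ largest coordinates in absolute value, with their signs. All other coordinates have $|\beta_j|<b_{k+1}+\omega$.

For a signed set $T$, let $v_T$ be its sign vector divided by $\sqrt{|T|}$. Define
$$R_h(v)=\frac1n\sum_ih(x_i^\top v,y_i)-a_h\langle v,\beta\rangle,$$
which is odd in $v$. For a small constant $\gamma$, chosen last, let $\mathrm{Typ}(P)$ require the following for all $h\in\mathcal H$ and $1\le k'\le s$.

- **(D1)** $|R_h(v_T)|\le\gamma r_0$ for all signed sets $T$ supported in $\operatorname{supp}\beta$.
- **(D2)** $|R_h(v)|\le\sqrt{2k'L/n}+\gamma r_0$ for all $v\in\mathcal V_{k'}$.
- **(D3)** $\mathbb E_TR_h(v_T)\le\sigma_h\sqrt{2(k'L-\log|\Gamma|)_+/n}+\gamma r_0$ for every nonempty family $\Gamma$ of signed $k'$-sets.
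- **(D4)** For every spread family of signed $k'$-sets, at most $\gamma nr_0$ records have $|\mathbb E_Th(x_i^\top v_T,y_i)|>\eta$.

**Typicality.** Taylor expansion in $G$ gives $\mathbb ER_h(v)=O(r_0^2)$ and $\mathbb Eh(x^\top v,y)^2=\sigma_h^2+o(1)$ for unit $v$. Since $nr_0^2\ge H\gg s$, conditions (D1) and (D2) follow from Hoeffding's inequality and a union bound.

For (D3), let $\theta=\vartheta\sqrt{H/n}$ with $\vartheta$ in a fixed finite subset of $(0,\infty)$. There are at most $e^{k'L+2s}$ signed $k'$-sets, and $\theta\to0$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_{|T|=k'}e^{n\theta(R_h(v_T)-\mathbb ER_h(v_T))}\le\exp\big(k'L+n\theta^2\sigma_h^2/2+o(H)\big)$$
for all $k',h,\vartheta$. Restrict the sum to $\Gamma$ and apply Jensen's inequality. With $X=(k'L-\log|\Gamma|)_+/H\in[0,1]$, we get
$$\mathbb E_TR_h(v_T)\le\sqrt{H/n}\,\big(X/\vartheta+\vartheta\sigma_h^2/2\big)+o(r_0).$$
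A suitable finite set of values of $\vartheta$ brings the bracket within $\gamma/2$ of $\sigma_h\sqrt{2X}$ for every $X\in[0,1]$.

For (D4), call an $M_0$-tuple of signed sets *good* if its vectors $v_l$ form a matrix with $\|V\|_{\rm op}^2\le2$. For a good tuple and fixed $\xi$, the function $x\mapsto M_0^{-1}\sum_lh(x^\top v_l,\xi)$ is centred and $C/\sqrt{M_0}$-Lipschitz. By Gaussian concentration, its absolute value exceeds $\eta/4$ with probability at most $2e^{-cM_0}$.

Let $N=\gamma nr_0/4$. Then $N\gg H$, and $\log(n/N)\le L$ because $d\ge n$. So at least $N$ records exceed $\eta/4$ with probability at most $(2en\,e^{-cM_0}/N)^N\le e^{-cM_0N/2}$. This survives a union bound over the at most $e^{2M_0H}$ tuples.

By Chebyshev's inequality, only $O_P(nr_0^2)$ records have $\|\partial_2h\|_\infty|G_i|>\eta/4$. Hence, with probability $1-o(1)$, every good tuple has $|M_0^{-1}\sum_lh(x_i^\top v_l,y_i)|\le\eta/2$ for all but $2N$ records.

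Now fix such a dataset and a spread family, and sample a tuple from the family. It is good with probability at least $1/2$. By Hoeffding's inequality, the expected number of records on which its average differs from the family average by more than $\eta/2$ is at most $2ne^{-M_0\eta^2/8}=o(N)$. So some good tuple has at most $N$ such records, which proves (D4).

**Counting.** Fix any $D=(z_i)$ and $t$, and apply Lemma 2 to $\mathcal F=\{S:t(S,D)\le t\}$. Put $J=\min\{\log|\Gamma|,k'L\}$, so that $\log|\mathcal F|\le J+o(H)$. We may assume $k'\ge1$.

For each $T\in\Gamma$, choose a law with selected set $S_\circ\cup T$ and coefficient vector $\beta^T$. Choose a dataset $D^T=(z_i^T)$ that is typical for it and within $tnp$ replacements of $D$. For $z=(x,y)$, define
$$\bar h(z)=\mathbb E_Th_k(x^\top v_T,y),\qquad\psi(z,T)=h_k(x^\top v_T,y)-\bar h(z),\qquad\Phi=\frac1n\sum_i\mathbb E_T\,\psi(z_i^T,T).$$
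Thus $\Phi$ measures how much more $D^T$ favours its own set than a random member of $\Gamma$. We bound it from both sides.

By (D1), the average of $h_k(x^\top v_T,y)$ over $D^T$ is at least $a_k(b_k+\omega)\sqrt{k'}-\gamma r_0$. Lemma 2(b) gives $|\langle\mathbb E_{T'}v_{T'},\beta^T\rangle|=o(r_0)$. By (D3) and (11), the average of $\bar h$ over $D^T$ is then at most $a_kb_k\sqrt{k'}-2J/(n\varepsilon)+2\gamma r_0$. Hence
$$\Phi\ge a_k\eta r_0\sqrt{k'/s}+\frac{2J}{n\varepsilon}-3\gamma r_0.$$

For the upper bound, call $z$ *balanced* if $|\bar h(z)|\le\eta$. We have $|\psi|\le1+\eta$ at balanced records and $|\psi|\le2$ everywhere. Let $\pi_i$ be the fraction of $T$ with $z_i^T\ne z_i$, and let $\nu_i$ be the fraction with $z_i^T$ unbalanced. Then $\sum_i\pi_i\le tnp$, and $\sum_i\nu_i\le\gamma nr_0$ by (D4).

If $z_i$ is balanced, we use $\mathbb E_T\psi(z_i,T)=0$ to write
$$\mathbb E_T\psi(z_i^T,T)=\mathbb E_T\big[\psi(z_i^T,T)-\psi(z_i,T)\big]\le2(1+\eta)\pi_i+\nu_i.$$
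If $z_i$ is unbalanced, every balanced $z_i^T$ differs from $z_i$. In that case $\mathbb E_T\psi(z_i^T,T)\le(1+\eta)\pi_i+2\nu_i$.

Summing over $i$ and comparing the two bounds gives
$$a_k\eta r_0\sqrt{k'/s}+\frac{2J}{n\varepsilon}\le2(1+\eta)tp+5\gamma r_0.$$

Let $C_1=100/(\eta\min_{h\in\mathcal H}a_h)^2$, increased to $1$ if it is smaller. If $a_k\eta\sqrt{k'/s}\le10\gamma$, then $J\le k'L\le C_1\gamma^2H$. Otherwise, half of the first term absorbs $5\gamma r_0$. We then get $J\le(1+\eta)tH$ and, since $p\le r_0$, also $k'\le C_1t^2s$. In both cases,
$$\log|\mathcal F|\le H\big(\min\{(1+\eta)t,\;C_1t^2\}+C_1\gamma^2+o(1)\big).\tag{12}$$
So (2) holds with $t_2=\eta/C_1$ and any fixed $t_1\le\eta t_2/4$, once $\gamma$ is small enough.

**Accuracy.** Let $D$ and $D'$ be typical for laws with coefficient vectors $\beta$ and $\beta'$, and let them differ in at most $t_1np\le t_1nr_0$ records. Let $S$ be the set selected for $\beta'$, and put $k=|S|$ and $\iota=2t_1+2\gamma$. Write $R'_h$ for the deviation on $D'$. For all $h$ and $v$,
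$$a_h|\langle v,\beta-\beta'\rangle|\le|R_h(v)|+|R'_h(v)|+2t_1r_0.\tag{13}$$
By (D3) for singletons and (11), both datasets satisfy $|R_{h_j}(v_T)|\le a_jb_j\sqrt{|T|}+\gamma r_0$ for all $j$ and all $|T|\le s$.

Define
$$A_1=S\setminus\operatorname{supp}\beta,\qquad A=\{j\notin S:|\beta_j|\ge b_{k+1}+2\omega\},$$
and split $A$ into $A_2=A\setminus\operatorname{supp}\beta'$ and $A_3=A\cap\operatorname{supp}\beta'$. We apply (13) three times.

- For $A_1$, use $h_k$ and the signs of $\beta'$, with (D1) on $D'$ and the singleton bound on $D$.
- For $A_2$, use $h_{k+1}$ and the signs of $\beta$, with (D1) on $D$ and the singleton bound on $D'$.
- For $A_3$, use $h_{k+1}$ and the signs of $\beta$, with (D1) on both datasets.

Each application gives $a_h\omega\sqrt{|A_i|}\le\iota r_0$. So $|A_i|\le C\iota^2s$, where $C$ does not depend on $t_1$ or $\gamma$.

By (13) and (D2) on the net for $A$, we have $\|(\beta-\beta')_A\|_2\le C\iota r_0$. Since $b_{k+1}+\omega\le Cr_0/\sqrt s$, we also have $\|\beta'_A\|_2\le C\iota r_0$. Finally, $\beta$ has at most $s-k+|A_1|$ nonzero coordinates outside $S$. Therefore
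$$\|\beta_{S^c}\|_2\le\sqrt{s-k+|A_1|}\,(b_{k+1}+2\omega)+C\iota r_0\le(1+\eta)r_{\rm D}+2\eta r_0+C\iota r_0.$$
Choose $t_1$, and then $\gamma$, so that $C\iota\le\eta$ and (2) holds. ∎

## E Proof of Theorem 4

Let $\varrho_\kappa(t)$ solve $\mathbb E\,\ell_{\kappa/2}(\varrho W)=t$. Then $\rho_k=\sqrt{H/n}\,\varrho_{\kappa_n}(k/s)$ with $\kappa_n=\varepsilon/\sqrt{H/n}$. The ratio $\varrho_\kappa(t)^2/t$ is continuous and monotone in each variable. It tends to $2/I$ as $t\to0$ or $\kappa\to\infty$. So, for $\kappa>0$,
$$\frac{n\,r_{\rm D}^2}H\longrightarrow\sup_{0<t\le1}\frac{1-t}t\,\varrho_\kappa(t)^2\ \ge\ \frac2I.$$
Equality holds exactly when $\mathbb E\,\ell_{\kappa/2}(\varrho W)\ge I\varrho^2/(2+I\varrho^2)$ for all $\varrho>0$. Substituting $\tau=\kappa/(2\varrho)$ turns this into $\kappa^2\ge4\tau^2(1/F(\tau)-2/I)$ for all $\tau$. This is the condition $\kappa\ge\kappa_f$.

Near zero, $F(\tau)\sim\tau\,\mathbb E|W|$, so $\kappa_f>0$. Also,
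$$I/2-F(\tau)=\tfrac12\mathbb E(|W|-\tau)_+^2\le\mathbb EW^4/(32\tau^2),$$
so $\kappa_f<\infty$ when $\mathbb EW^4<\infty$.

If $\kappa=0$, then $\rho_k\sim2kL/(n\varepsilon\,\mathbb E|W|)$ uniformly over $k\ge\eta s$. Smaller $k$ are controlled by the monotonicity of $\rho_k/\sqrt k$. Maximizing $4t(1-t)$ gives $r_{\rm D}\sim p/\mathbb E|W|$, and $\mathbb E|W|=\sqrt{2/\pi}\,\|f'\|_1$.

For the last claim, use Lemma 3 with $Q=P$, $k=\lceil\eta s\rceil$ and $b=(1-\eta)\sqrt{2L/(nI)}$. If $f$ is Gaussian or $f'/f$ is bounded, dominated convergence gives $q/(b\sqrt k)\to W$ in $L^3(P_0)$. So (6) holds, and every estimator has error at least $(1-O(\eta))r_\infty$. Theorem 3 with $\varepsilon=1$ gives the matching upper bound. ∎

## F Proof of Theorem 5

In Algorithm 2, keep $w_\bot$ and use the truncated weights
$$w(S,D)=\big(e^{-2\eta Ht(S,D)}-e^{-2\eta Ht_2}\big)_+.$$
We now need (2) only for $t\le t_2$. The accuracy argument of Appendix A is unchanged. For neighbouring datasets,
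$$w(S,D')\le e^{2\eta\varepsilon}w(S,D)+(e^{2\eta\varepsilon}-1)\,e^{-2\eta Ht_2}\,\mathbf 1\{t(S,D')\le t_2\}.$$
By (2), the additive terms sum to at most $C\varepsilon e^{-\eta t_2H/2}w_\bot$. The total weight therefore changes by a factor of at most $e^{3\eta\varepsilon}$. The mechanism is $(5\eta\varepsilon,\,C\varepsilon e^{-\eta t_2H/2})$-DP, and hence $(\varepsilon,\delta)$-DP for small $\eta$ and large $n$.

In the moment model, take $S(P)=\{j:k(j)>0\}$. Property (8) holds with level $\eta s$, so the counting argument gives (2) for $t\le t_2$. Only blocks with $k_l<\eta s$ are omitted. The bound (9) therefore becomes $O(\eta^\alpha)r_0$.

In the density model, choose a single $h$ with $\sigma_h/a_h\le(1+\eta)/\sqrt I$. Take $b_k=(1+\eta)\sqrt{2L/(nI)}$ for all $k$. Then (11) holds without its last term. The counting argument still gives the bound $C_1t^2$ in (12), and hence (2) for $t\le t_2$. The accuracy argument gives error $(1+\eta)r_\infty+O(\eta)r_0$.

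Since $\eta$ is arbitrary, both claims follow. ∎
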